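# On the smallest probability of error attainable by boosting methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all classification methods that reach a large base class only through a base learner, whatever their selection criteria and their way of combining the selected classifiers. The main result is an exact formula for the smallest probability of error that such a method can guarantee, given the joint distribution of the posterior probability and of finitely many classifiers hidden in the class. One algorithm attains this value for all distributions, and any improvement requires a number of rounds exponential in the VC dimension. The formula yields a necessary and sufficient condition for Bayes-risk consistency. It also shows that boosting comes within a factor 3/2 of the binomial bound for a majority vote of independent classifiers, and that no smaller factor is possible. Finally, we determine the optimal rates of boosting under low-noise conditions. Up to logarithms, they are minimax exactly when the noise exponent is at most 2.

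## 1. Introduction

A boosting algorithm builds a classifier out of a large class of simple ones, which it never inspects as a whole. It repeatedly asks a base learner for the best member of the class under a changing criterion, and then combines the answers (Freund and Schapire [13]). Lugosi and Vayatis [23] proved that this can be enough to reach the Bayes risk. Minimizing a convex cost over a slowly growing multiple of the convex hull of a VC class is consistent, provided that linear combinations of base classifiers bring the cost down to its unrestricted infimum. Similar theorems hold for other costs and for early stopping (Zhang [29], Bartlett and Traskin [4], Telgarsky [26]), and rates were obtained by Blanchard, Lugosi, and Vayatis [7].

These are sufficient conditions for particular algorithms, and they leave the reach of boosting undetermined. The approximation condition is much stronger than asking that the Bayes classifier be a weighted majority vote. Under the weaker assumption, convex costs can fail (Long and Servedio [22]) where other boosting methods succeed (Kalai and Servedio [21]). A similar question arises in Section 6 of [23], which shows that regularized boosting matches the Chernoff bound for independent classifiers hidden in the base class, and notes that such bounds are not tight. In both cases one would like to know how much of the loss is due to the algorithm and how much to boosting itself.

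We answer this question by computing the minimax risk of the whole family of boosting methods. Suppose that the base class contains classifiers $g_1,\dots,g_N$, whose identity is unknown. Call an observation $S$ *screening* if, once $S$ is given, no single $g_j(X)$ carries information about the label. We prove that the best error boosting can guarantee is the largest Bayes risk of a screening observation. The lower bound holds for an exact base learner, arbitrary criteria, unlimited computation and every sample size, and it uses no complexity assumption.

There are three consequences. First, the Bayes risk is attainable if and only if *every* level set of the posterior probability can be separated by a vote, in a sense made precise below. Second, if only the joint law of the label and the $g_j(X)$ is specified, the optimal guarantee is exactly half the smallest hinge cost. This settles the question of independent classifiers. Third, a quantitative form of the lower bound, together with a cascade of regularized boosting classifiers, gives the optimal rate under a low-noise condition with exponent $\alpha$. For classes of large VC dimension $V$, it is $(V/n)^{\min\{(1+\alpha)/(4+\alpha),\,1/2\}}$ up to logarithms. The corresponding exponent in [7] is $(1+\alpha)/(4+2\alpha)$.

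The algorithm that attains the formula is a version of known ones. It descends from boosting with branching programs (Mansour and McAllester [24], Kalai [20]) and from multicalibration (Hébert-Johnson et al. [17], Gopalan et al. [15]; see also Ye and Li [28]). The closest positive result is that of Globus-Harris et al. [14], who characterize, by a weak learning condition, when multicalibration recovers the posterior probability. That result does not limit other algorithms. The closest lower bounds are those of [21] and of Diakonikolas et al. [12], for random and bounded label noise. They use specially constructed weak learners and cryptographic assumptions. To our knowledge, the exact value for general distributions, and hence the optimality of multicalibration among all boosting methods, is new.

Section 2 defines boosting methods, and Section 3 contains the main theorem. Consistency is characterized in Section 4, Chernoff-type bounds are treated in Section 5, and rates in Section 6. The Appendix collects the more routine proofs.

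## 2. Setup and notation

Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,1\}$ with distribution $P$, and let $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. A classifier $g$ has error $L(g)=P\{g(X)\ne Y\}$, and the Bayes risk is $L^*=\mathbb E\min(\eta(X),1-\eta(X))$. The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The letter $C$ denotes constants that may change from line to line.

The base class is a finite or countable list $\mathcal C=\{h_1,h_2,\dots\}$ of classifiers, of VC dimension at most $V\ge1$. We call $(P,\mathcal C)$ a *problem*. Let $\mathcal C_\pm$ consist of the base classifiers, their negatives and the constants $\pm1$, and let $\mathcal F$ be its convex hull. We use the standard chaining bound [10, Chapters 3 and 4]: for any points $x_i$ and independent random signs $\sigma_i$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\sigma_if(x_i)\Big|\le C\sqrt{Vm}.\tag{1}$$

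**Definition 1.** A *call* is a real function $\Psi(k,v)$ of an index $k$ and a vector $v\in\{-1,1\}^n$, taking finitely many values. The base learner answers it with the smallest $k$ that maximizes $\Psi(k,(h_k(X_i))_{i\le n})$, together with the vector $(h_k(X_i))_{i\le n}$. A *boosting method with $T$ calls* is a randomized algorithm that receives the labels, makes at most $T$ adaptively chosen calls, and outputs a Boolean function $\widehat g$ of the returned classifiers.

A call is *linear* if $\Psi(k,v)=\sum_ia_iv_i$. This is weighted empirical risk minimization, and two such calls maximize a linear criterion over $\mathcal C_\pm$. Our algorithms use only linear calls. The lower bounds allow all calls, so they cover convex and nonconvex costs, branching programs, and ensembles of greedily grown trees, with one call per split. A method may also read any base classifier of its choice at the price of one call.

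For $t,u\in[0,1]$, put $r_t(u)=(1-2u)_+$ if $t>1/2$, and $r_t(u)=(2u-1)_+$ otherwise. This is the excess error incurred by acting on the forecast $t$ when the posterior probability is $u$. Thus, if $g_\tau$ predicts $1$ exactly where $\tau(x)>1/2$, then $L(g_\tau)=L^*+\mathbb E\,r_{\tau(X)}(\eta(X))$. Note that

$$r_u(u)=0,\qquad 0\le r_t(u)\le2|u-t|.\tag{2}$$

A *profile* of length $N$ is the law $\pi$ of a random pair $(\eta,G)\in[0,1]\times\{-1,1\}^N$. A problem *contains* $\pi$ if $(\eta(X),g_1(X),\dots,g_N(X))$ has law $\pi$ for some $g_1,\dots,g_N\in\mathcal C$. Like the usual assumptions in boosting, this says that certain useful classifiers are present and says nothing about the others. The profile determines $L^*$. A *vote* is an affine function $f(G)=w_0+\sum_jw_jG_j$.

## 3. The boosting risk

Fix a profile $\pi$. A *signal* is a real random variable $S$, defined jointly with $(\eta,G)\sim\pi$ and with a label $Y$ such that $\mathbb P\{Y=1\mid\eta,G,S\}=\eta$. Write $\tau_S=\mathbb E[\eta\mid S]$. The Bayes risk for predicting $Y$ from $S$ is

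$$L^*(S)=L^*+\mathbb E\,r_{\tau_S}(\eta).$$

The signal is *screening* if, for each $j$ separately, $G_j$ and $Y$ are conditionally independent given $S$. Since both variables are binary, this is equivalent to

$$\mathbb E[(\eta-\tau_S)G_j\mid S]=0,\qquad j=1,\dots,N.\tag{3}$$

For example, $S=\eta$ is screening. We define the *boosting risk* by

$$B(\pi)=\sup\{L^*(S):S\text{ is screening}\}.$$

Let $R(\pi;n,V,T)=\inf\sup\mathbb EL(\widehat g)$. The infimum is over boosting methods with $T$ calls, which may depend on $\pi$. The supremum is over problems that contain $\pi$ and have VC dimension at most $V$.

**Theorem 1.** *For every profile $\pi$, we have $R(\pi;n,V,T)\to B(\pi)$ whenever*

$$V/n\to0,\qquad T\to\infty,\qquad T/2^V\to0.\tag{4}$$

*More precisely, there are constants $C_N$ for which the following hold.*

*(i) For every integer $K\ge1$ there is a boosting method with $4K^3$ linear calls such that, for every problem and every profile $\pi$ of length $N$ that it contains,*

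$$\mathbb EL(\widehat g)\le B(\pi)+C_N\,\epsilon,\qquad\text{where }\ \epsilon=C\Big(\frac1K+\sqrt{\frac{K^3V}{n}}\Big).$$

*(ii) Let $\pi$ have length $N$. For all $n,M\ge1$ and every boosting method with $T$ calls, the supremum of $\mathbb EL(\widehat g)$ over problems that contain $\pi$ and have $|\mathcal C|=MN$ is at least $B(\pi)-NT/M$.*

**Remark.** (The asymptotic regime.) Condition (4) holds, for instance, if $V$ is of order $\sqrt n$ and $T$ is any positive power of $n$. The sample is then large enough for estimation. Indeed, if the Bayes classifier is a function of $G$, empirical risk minimization over Boolean functions of $N$ base classifiers is uniformly consistent. In that case $B(\pi)-L^*$ is entirely the price of using a base learner. Some condition like $T/2^V\to0$ is needed, since a class of size $2^V$ can be read in full with $2^V$ calls.

**Remark.** (Scope of the lower bound.) When $\eta$ is a function of $G$, the problems in (ii) can be taken on a discrete cube, with the coordinates as base classifiers. The bound therefore already holds for decision stumps. It concerns the access described in Definition 1, and does not apply to algorithms that search over several base classifiers jointly.

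The proof has three steps. We construct a forecast that is approximately screening, convert it into an exactly screening signal, and show that any screening signal can be used to hide $g_1,\dots,g_N$. For a forecast $\tau:\mathcal X\to\{0,1/K,\dots,1\}$, let

$$\Delta(\tau)=\sum_t\sup_{g\in\mathcal C_\pm}\mathbb E\big[(\eta(X)-t)\,g(X)\,\mathbb I_{[\tau(X)=t]}\big].$$

**Lemma 1.** *With $4K^3$ linear calls one can construct a forecast $\widehat\tau$, which is a function of the returned classifiers, such that $\mathbb E\Delta(\widehat\tau)\le\epsilon$.*

This is a form of the multicalibration argument of [17, 14]. A proof is given in the Appendix.

For the second step, let $\tau$ be a random variable with finitely many values in $[0,1]$, defined jointly with $(\eta,G)\sim\pi$. With $\operatorname{sgn}0=1$, put

$$Z=\operatorname{sgn}(\eta-\tau)\,(1,G)\in\{-1,1\}^{N+1},\qquad\mu_t(z)=\mathbb E\big[|\eta-t|\,\mathbb I_{[\tau=t,\,Z=z]}\big].$$

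Call a nonnegative function $\nu$ on $\{-1,1\}^{N+1}$ *balanced* if $\sum_z\nu(z)z=0$.

**Lemma 2.** *For each $t$, let $\nu_t\le\mu_t$ be balanced. Let $D$ be an event whose conditional probability given $(\tau,\eta,G)$ is $\nu_\tau(Z)/\mu_\tau(Z)$, where $0/0=0$. Then*

$$B(\pi)\ge L^*+\mathbb E\big[r_\tau(\eta)\,\mathbb I_D\big].$$

**Proof.** Set $S=\tau$ on $D$ and $S=\eta$ off $D$, and then draw the label according to $\eta$. For every bounded measurable $\varphi$,

$$\mathbb E\big[\varphi(S)(\eta-S)(1,G)\big]=\mathbb E\big[\varphi(\tau)\,|\eta-\tau|\,Z\,\mathbb I_D\big]=\sum_t\varphi(t)\sum_z\nu_t(z)z=0.$$

The first coordinate gives $\tau_S=S$, and the others give (3). So $S$ is screening, and by (2) its Bayes risk is $L^*+\mathbb E[r_\tau(\eta)\mathbb I_D]$. ∎

**Lemma 3.** *Let $\delta_t=\|\mathbb E[(\eta-t)(1,G)\mathbb I_{[\tau=t]}]\|_\infty$. There is a constant $C_N$, depending only on $N$, such that*

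$$L^*+\mathbb E\,r_\tau(\eta)\le B(\pi)+C_N\sum_t\delta_t.$$

**Proof.** Consider the nonempty subsets of $\{-1,1\}^{N+1}$ whose convex hull misses the origin. There are finitely many, so all these hulls lie at $\ell_\infty$-distance at least some $\gamma_N>0$ from the origin.

Choose a balanced $\nu_t\le\mu_t$ of largest total mass. The convex hull of the support of $\mu_t-\nu_t$ misses the origin, since otherwise a further balanced function could be added to $\nu_t$. Hence

$$\delta_t=\Big\|\sum_z(\mu_t-\nu_t)(z)\,z\Big\|_\infty\ge\gamma_N\|\mu_t-\nu_t\|_1.$$

With $D$ as in Lemma 2, it follows from (2) that

$$\mathbb E\big[r_\tau(\eta)\mathbb I_{D^c}\big]\le2\,\mathbb E\big[|\eta-\tau|\,\mathbb I_{D^c}\big]=2\sum_t\|\mu_t-\nu_t\|_1\le\frac2{\gamma_N}\sum_t\delta_t.$$

Lemma 2 now gives the claim with $C_N=2/\gamma_N$. ∎

We turn to the lower bound. Given any signal $S$, a *decoy* is a vector $G'$ which, conditionally on $S$, has the law of $G$ and is independent of $(\eta,G,Y)$. Conditional resampling of this kind is familiar in variable selection (Candès et al. [8]). Let $\chi(S)$ be the largest, over $j$, of the chi-square divergences of the law of $(S,Y,G_j)$ from that of $(S,Y,G'_j)$. It vanishes when $S$ is screening.

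**Lemma 4.** *Let $S$ be a signal for $\pi$. For every boosting method with $T$ calls there is a problem containing $\pi$, with $|\mathcal C|=MN$, on which*

$$\mathbb EL(\widehat g)-L^*\ge(1-q)\,\big(L^*(S)-L^*\big).$$

*Here one may take $q=NT/M$ if $S$ is screening, and $q=N\sqrt{(1+\chi(S))^n\,T/M}$ in general.*

**Proof.** An observation consists of a number $X^0\in[0,1]$ and $M$ blocks $X^1,\dots,X^M\in\{-1,1\}^N$. The base classifiers are the $MN$ binary coordinates. For $\theta\in\{1,\dots,M\}$, define $P_\theta$ as follows. Draw $(\eta,G,S,Y)$, set $X^0=\eta$ and $X^\theta=G$, and fill the other blocks with decoys drawn independently given $S$. The posterior probability is $X^0$, so each problem $(P_\theta,\mathcal C)$ contains $\pi$. If $\eta$ is a function of $G$, the coordinate $X^0$ can be omitted.

Let $\mathbb P$ describe the experiment in which $\theta$ is uniform and the sample is drawn from $P_\theta$. Let $E$ be the event that some call returns a coordinate of block $\theta$. Off $E$, the classifier $\widehat g$ is a function of decoys only. At a new point these are independent of $Y$ given $S$, so $L(\widehat g)\ge L^*(S)$. It therefore suffices to prove that $\mathbb P(E)\le q$.

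For each $j$, run the same method, with the same data and internal randomness, against a restricted learner which may not return any coordinate of block $\theta$ except the $j$th. Let $E_j$ be the event that this coordinate is returned. The restricted and actual runs coincide as long as the actual answers are available to the restricted learner. Thus, if the first actual answer from block $\theta$ is its $j$th coordinate, then $E_j$ occurs. If no actual answer comes from block $\theta$, all the runs coincide and no $E_j$ occurs. Hence, for every data set,

$$E=E_1\cup\dots\cup E_N.$$

Let $\mathbb Q$ describe the experiment in which block $\theta$ is also filled with decoys. Under $\mathbb Q$, the index $\theta$ is independent of the actual run, which meets at most $T$ blocks. Therefore $\mathbb Q(E_j)\le\mathbb Q(E)\le T/M$.

The event $E_j$ involves block $\theta$ only through its $j$th coordinate. It is determined by $\theta$, the internal randomness, the triples $(S_i,Y_i,X^\theta_{i,j})_{i\le n}$ and the other blocks. Given $\theta$ and the triples, the other blocks have the same law under $\mathbb P$ and $\mathbb Q$. If $S$ is screening, the triples also have the same law, and so $\mathbb P(E_j)=\mathbb Q(E_j)$. In general, the likelihood ratio of the triples has second moment at most $(1+\chi(S))^n$ under $\mathbb Q$, and the Cauchy–Schwarz inequality gives

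$$\mathbb P(E_j)\le\sqrt{(1+\chi(S))^n\,\mathbb Q(E_j)}.$$

Summing over $j$ completes the proof. ∎

**Proof of Theorem 1.** Let $\widehat g=g_{\widehat\tau}$, with $\widehat\tau$ from Lemma 1. Condition on $\widehat\tau$ and apply Lemma 3 to $\tau=\widehat\tau(X)$. Since $\pm1$ and $\pm g_j$ belong to $\mathcal C_\pm$, we have $\sum_t\delta_t\le\Delta(\widehat\tau)$, which proves (i). Part (ii) follows from Lemma 4 by taking the supremum over screening signals.

Under (4), let $K\to\infty$ so slowly that $4K^3\le T$ and $K^3V/n\to0$, and take $M=\lfloor2^V/N\rfloor$. A class of size at most $2^V$ has VC dimension at most $V$, so both bounds apply, and both converge to $B(\pi)$. ∎

## 4. Consistency

Call a profile *boostable* if, in the regime (4), some sequence of boosting methods satisfies $\mathbb EL(\widehat g)\to L^*$ uniformly over the problems that contain it. By Theorem 1, this means that $B(\pi)=L^*$, and one method then works for all boostable profiles.

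**Theorem 2.** *A profile is boostable if and only if for every $t\in[0,1]$ there is a vote $f_t$ such that, almost surely,*

$$f_t(G)\ge0\ \text{ if }\eta>t,\qquad f_t(G)\le0\ \text{ if }\eta<t,\qquad f_t(G)\ne0\ \text{ if }r_t(\eta)>0.\tag{5}$$

The Bayes classifier depends only on the level $t=1/2$. The theorem says that to find it by boosting, votes must also separate the posterior probability at every other level.

**Proof.** Suppose that (5) holds. Since $G$ takes finitely many values, (2) allows us to rescale each $f_t$ so that

$$r_t(\eta)\le(\eta-t)f_t(G)\quad\text{almost surely}.$$

Both sides are continuous in $\eta$, so for every $t$ the inequality holds on the whole support of $\pi$. Let $S$ be screening. For almost every $s$, the conditional law of $(\eta,G)$ given $S=s$ is carried by that support and satisfies (3). Taking $t=\mathbb E[\eta\mid S=s]$ gives $\mathbb E[r_t(\eta)\mid S=s]\le0$. Hence $L^*(S)=L^*$.

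Conversely, suppose that $B(\pi)=L^*$. Fix $t$, use the notation of Lemma 2 with $\tau\equiv t$, and let $A$ be the support of $\mu_t$. Call $z$ *costly* if $\mathbb E[r_t(\eta)\mathbb I_{[Z=z]}]>0$. By (2), costly points belong to $A$.

Let $z$ be costly. If $-z$ were in the convex cone generated by $A$, there would be a balanced $\nu_t\le\mu_t$ with $\nu_t(z)>0$, and Lemma 2 would give $B(\pi)>L^*$. By Farkas' lemma, there is therefore a vector $w_z$ with $\langle w_z,z\rangle>0$ and $\langle w_z,\cdot\rangle\ge0$ on $A$. Let $w$ be the sum of the $w_z$ over all costly $z$. Then $f_t(G)=\langle w,(1,G)\rangle$ satisfies (5). ∎

**Remark.** (The denseness assumption.) Let $\phi$ be a cost function as in [23], let $A(f)=\mathbb E\phi(-Yf)$, and let $A^*$ be its unrestricted infimum. If $S$ is screening and $f$ is a vote, then $\mathbb E[f(G)\mid S,Y]=\mathbb E[f(G)\mid S]$. By Jensen's inequality, as in [15], this function of $S$ has cost at most $A(f(G))$. Bartlett, Jordan, and McAuliffe [3] give a continuous, strictly increasing $\psi$ with $\psi(0)=0$ such that $\psi(L-L^*)\le A-A^*$ for every predictor and every distribution. Consequently,

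$$\psi\big(B(\pi)-L^*\big)\le\inf_fA(f(G))-A^*.$$

Thus the denseness assumption of [23] is one way of making $B(\pi)-L^*$ arbitrarily small.

**Example 1.** If $\eta$ is a nondecreasing function of a vote $f(G)$, then (5) holds with shifts of $f$. This is the model of [20]. But the weights may also change with the level. Let $N=2$, let all four values of $G$ have positive probability, and set

$$\eta(1,1)=0.9,\qquad\eta(1,-1)=0.4,\qquad\eta(-1,1)=0.1,\qquad\eta(-1,-1)=a.$$

For $a=0.4$, every set $\{\eta>t\}$ is strictly separated from its complement by a vote, so the profile is boostable. Yet $\eta$ is not a monotone function of one vote, because the effect of $G_2$ changes sign with $G_1$.

For $a=0.45$, the Bayes classifier is still the sign of $G_1+G_2-1$. At $t=0.42$, however, the first two conditions in (5) force $f_t=0$, which violates the third. This profile is not boostable.

**Example 2.** Suppose that the Bayes classifier is the sign of a nowhere vanishing vote $f$, and that $\min(\eta,1-\eta)\le p<1/2$. Then $(\eta-t)f(G)>0$ for $p<t<1-p$. By (3), a screening signal has $\tau_S\notin(p,1-p)$ almost surely, and so $B(\pi)\le p$.

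This bound is sharp even when $L^*$ is negligible. Fix $0<t<p$ and an odd $N\ge3$. Let $G$ be exchangeable, and let $(\sum_jG_j,\eta)$ take the values $(1,1)$, $(-1,0)$ and $(-N,p)$ with probabilities proportional to

$$\frac{N-1}{1-t},\qquad\frac{N+1}{t},\qquad\frac{2}{p-t}.$$

Then $\mathbb E(\eta-t)=0$ and $\mathbb E[(\eta-t)\sum_jG_j]=0$. By exchangeability a constant signal is screening, so $B(\pi)\ge t$. The Bayes classifier is the simple majority vote, and $L^*=O(1/N)$. The barrier at $p$ found in [12] therefore holds unconditionally for decision stumps with an exact base learner.

## 5. The optimal form of the Chernoff bound

The bound in Section 6 of [23] certifies a small error by exhibiting one vote with small exponential cost. Certificates made of one vote for each level give the exact answer.

**Theorem 3.** *For every profile,*

$$B(\pi)=L^*+\inf_{(f_t)}\mathbb E\sup_{0\le t\le1}\big\{r_t(\eta)-(\eta-t)f_t(G)\big\},$$

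*where the infimum is over step functions $t\mapsto f_t$ with values in the set of votes.*

**Proof.** For screening $S$, (3) gives $\mathbb E[(\eta-\tau_S)f_{\tau_S}(G)]=0$. Choosing $t=\tau_S$ in the supremum shows that the right-hand side is at least $L^*(S)$.

For the converse, fix an even $K$ and restrict $t$ to $\{0,1/K,\dots,1\}$. Restrict each $f_t$ to coefficients of $\ell_1$-norm at most $C_N$. The quantity $\mathbb E[r_\tau(\eta)-(\eta-\tau)f_\tau(G)]$ is affine in $(f_t)$, which ranges over a compact convex set, and affine in the joint law of $(\tau,\eta,G)$. By the minimax theorem and Lemma 3,

$$\min_{(f_t)}\mathbb E\max_t\{r_t(\eta)-(\eta-t)f_t(G)\}=\sup_\tau\Big\{\mathbb E\,r_\tau(\eta)-C_N\sum_t\delta_t\Big\}\le B(\pi)-L^*.$$

Extend the minimizer to all $t$ by rounding $t$ up to the grid. This leaves $r_t$ unchanged and increases the maximum by at most $C_N/K$. Let $K\to\infty$. ∎

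Assumptions on margins, correlations or independence concern only the joint law $\rho$ of $(Y,G)$. For these, a single vote suffices. Define

$$H(\rho)=\inf_f\mathbb E\,(1-Yf(G))_+,$$

where the infimum is over votes.

**Theorem 4.** *For every problem and every $\lambda\ge0$, the method of Theorem 1 satisfies*

$$\mathbb EL(\widehat g)\le\frac12\inf_{f\in\lambda\mathcal F}\mathbb E\,(1-Yf(X))_++(1+\lambda)\epsilon.\tag{6}$$

*In the regime (4), the minimax risk of boosting methods, over problems in which the label and some $N$ base classifiers have joint law $\rho$, converges to $H(\rho)/2$.*

Ben-David et al. [5] showed that the hinge cost gives essentially the best guarantee among convex costs. Here the comparison is with all boosting methods, and it is exact for each $\rho$. The duality in the proof is that of hard-core lemmas; see Holenstein [18].

**Proof.** Let $U=(1+Y)/2$, and let $s_t\in\{-1,1\}$ be the prediction made from the forecast $t$. The weight $|U-t|/\max(t,1-t)$ lies in $[0,1]$. Checking the two values of $Y$, we obtain

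$$(1-Yf)_+\ge\frac{|U-t|\,(1-Yf)}{\max(t,1-t)}=2\,\mathbb I_{[Y\ne s_t]}+\frac{(U-t)(s_t-f)}{\max(t,1-t)}.$$

Put $t=\widehat\tau(X)$ and integrate over $(X,Y)$. For $f\in\lambda\mathcal F$, the last term contributes at least $-2(1+\lambda)\Delta(\widehat\tau)$. This proves (6), and with it the upper bound on the minimax risk.

For the lower bound, take the profile $\pi$ of $(U,G)$ under $\rho$, and apply Lemma 2 with $\tau\equiv1/2$. Then $Z=Y(1,G)$, and $\mu=\mu_{1/2}$ is half the law of $Z$. By linear programming duality,

$$\max\{\|\nu\|_1:\nu\le\mu,\ \nu\text{ balanced}\}=\min_w\sum_z\mu(z)(1-\langle w,z\rangle)_+=H(\rho)/2.$$

For a maximizing $\nu$ we have $\mathbb P(D)=H(\rho)$, and balance in the first coordinate gives $\mathbb P(D,\,Y=1)=H(\rho)/2$. Since $r_{1/2}(U)=\mathbb I_{[Y=1]}$, Lemma 2 yields $B(\pi)\ge H(\rho)/2$. Now apply Theorem 1. ∎

As in [23], call $g_1,\dots,g_N$ *independent* if the events $[g_j(X)=Y]$ are independent. Let $N$ be odd and $0<p<1/2$. Let $W$ be a sum of $N$ independent signs, each equal to $-1$ with probability $p$. The majority vote of independent classifiers with error $p$ has error $\beta_N(p)=\mathbb P\{W<0\}$. The guarantee in [23] is $(2\sqrt{p(1-p)})^N$, which for fixed $p$ exceeds $\beta_N(p)$ by a factor of order $\sqrt N$. Dasgupta and Long [9] give a related upper bound for boost-by-majority when the class contains a large diverse subset. Put

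$$b_N(p)=\frac12\min_{\lambda\ge0}\mathbb E\,(1-\lambda W)_+.$$

**Lemma 5.** *For all odd $N$ and $0<p<1/2$, we have $b_N(p)\le\frac32\beta_N(p)$. Moreover, $b_N(1/4)/\beta_N(1/4)\to3/2$ as $N\to\infty$.*

The proof, given in the Appendix, uses log-concavity of binomial tails in the manner of Bentkus [6].

**Corollary 1.** *Consider the problems whose base class contains $N$ independent classifiers with errors at most $p$. In the regime (4), the minimax risk of boosting methods over these problems converges to $b_N(p)$. Thus boosting guarantees $\frac32\beta_N(p)$, and no smaller constant is valid for all $N$ and $p$.*

**Proof.** The sum $Y\sum_jg_j(X)$ stochastically dominates $W$, so (6) gives the upper bound. For the lower bound, let $Y$ be a fair sign, independent of the signs $\xi_j$ that make up $W$, and put $G_j=Y\xi_j$. For any vote, $\mathbb E[Yf(G)\mid W]=\lambda W$ with $\lambda=N^{-1}\sum_{j\ge1}w_j$. By Jensen's inequality, its hinge cost is at least $\mathbb E(1-\lambda W)_+$. Negative $\lambda$ do no better than $\lambda=0$, since $\mathbb EW>0$. Hence $H(\rho)=2b_N(p)$, and Theorem 4 and Lemma 5 apply. ∎

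## 6. Rates of convergence

We now assume a well-specified model of the kind studied in [7]. Fix $\alpha>0$, $\lambda\ge1$ and $c\ge3$. Let $\mathcal M(V,\alpha)$ be the set of problems of VC dimension at most $V$ for which

$$f^*=\ln\frac{\eta}{1-\eta}\in\lambda\mathcal F,\qquad\mathbb P\{|f^*(X)|\le t\}\le(ct)^\alpha\quad\text{for all }t>0.\tag{7}$$

The second requirement is the low-noise condition of Tsybakov [27]. In this section and in Appendix C, constants may depend on $\alpha$, $\lambda$ and $c$.

**Theorem 5.** *Let $n$ be sufficiently large, $V\le n$ and $n\le T\le2^{V/2}$. Up to constants and powers of $\ln n$, the minimax value of $\mathbb EL(\widehat g)-L^*$ over $\mathcal M(V,\alpha)$ is*

*(i) $(V/n)^{(1+\alpha)/(4+\alpha)}$ for arbitrary rules, which may know $\mathcal C$;*

*(ii) $(V/n)^{\min\{(1+\alpha)/(4+\alpha),\,1/2\}}$ for boosting methods with $T$ calls.*

**Remark.** (Comparison of exponents.) The exponent of $n$ in [7] is $\frac{1+\alpha}{4+2\alpha}\cdot\frac{V+2}{V+1}$. In the range of the theorem, the second factor affects only constants, and (ii) improves on the first for every $\alpha>0$. The exponent in (i) is the one found by Audibert and Tsybakov [2] for classes whose sup-norm entropy has exponent 2. For $\alpha>2$, no boosting method attains it. A square-root barrier of a similar kind is known for statistical query algorithms that learn noisy halfspaces [11].

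The upper bound in (ii) is attained by a cascade, which refits wherever the current vote is undecided. Refitting on a shrinking region is an idea from active learning; see Hanneke and Yang [16].

Split the sample into $J=\lceil\log_2n\rceil$ batches of size $n'=\lfloor n/J\rfloor$. Put $t_k=2^{-k}$ and $R_1=\mathcal X$. At stage $k$, use the points of batch $k$ that fall in $R_k$ to minimize the empirical cost $\ln(1+e^{-yf(x)})$ over $\lambda\mathcal F$, by $\lceil\sqrt n\,\rceil$ Frank–Wolfe steps. Call the result $f_k$, with $f_k=0$ if there are no such points. Set

$$R_{k+1}=R_k\cap\{|f_k|\le t_k\},$$

and predict the sign of $f_k$ on $R_k\setminus R_{k+1}$. Predict $1$ on $R_{J+1}$. For large $n$ this takes at most $n$ linear calls, and it does not require knowledge of $\alpha$.

**Lemma 6.** *With $\delta=V/n'$, the cascade satisfies, on $\mathcal M(V,\alpha)$,*

$$\mathbb EL(\widehat g)-L^*\le CJ\big(\delta^{(1+\alpha)/(4+\alpha)}+\delta^{1/2}\big).$$

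**Proof.** Let $p_k=\mathbb EP(R_k)$ and $e_k=\mathbb E\int_{R_k}(f_k-f^*)^2\,dP$. Condition on the earlier batches and on the number $m$ of points used at stage $k$. These points are an independent sample from $P(\cdot\mid R_k)$.

After $s$ Frank–Wolfe steps, the empirical cost is within $C/s$ of its infimum [19, Theorem 1]. By symmetrization, contraction and (1), the expected uniform deviation of the cost over $\lambda\mathcal F$ is at most $C\sqrt{V/m}$. The cost is strongly convex on $[-\lambda,\lambda]$, and its conditional expectation is minimized pointwise by $f^*\in\lambda\mathcal F$. So the expected squared error of $f_k$ under $P(\cdot\mid R_k)$ is at most $C\sqrt{V/(m+1)}$. Since $m$ is binomial, $\mathbb E(m+1)^{-1/2}\le(n'P(R_k))^{-1/2}$, and Jensen's inequality gives

$$e_k\le C\sqrt{\delta p_k}.\tag{8}$$

We may assume $\delta\le2^{-(4+\alpha)}$. Let $\ell\le J$ be the largest integer with $t_\ell^{4+\alpha}\ge\delta$. On $R_{k+1}$, either $|f^*|\le2t_k$ or $|f_k-f^*|>t_k$. Thus, for $k\le\ell$,

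$$p_{k+1}\le Ct_k^\alpha+\frac{e_k}{t_k^2}\le Ct_k^\alpha\Big(1+\sqrt{p_k/t_k^\alpha}\Big).$$

The ratios $u_k=p_k/t_k^\alpha$ satisfy $u_{k+1}\le C(1+\sqrt{u_k})$, so they are bounded by a constant for $k\le\ell$.

The excess error at a point is at most $|2\eta-1|\le|f^*|$. If the prediction on $R_k\setminus R_{k+1}$ differs from the Bayes decision, then $|f_k-f^*|\ge\max(t_k,|f^*|)$, and hence $|f^*|\le(f_k-f^*)^2/t_k$. On $R_{\ell+1}$, whatever the later stages do,

$$|f^*|\le2t_\ell\,\mathbb I_{[|f^*|\le2t_\ell]}+2(f_\ell-f^*)^2/t_\ell.$$

Together with (7) and (8), these bounds give

$$\mathbb EL(\widehat g)-L^*\le Ct_\ell^{1+\alpha}+3\sum_{k\le\ell}\frac{e_k}{t_k}\le Ct_\ell^{1+\alpha}+C\sqrt\delta\sum_{k\le\ell}t_k^{\alpha/2-1}.$$

Each term of the last sum is at most $\max(1,t_\ell^{\alpha/2-1})$, and $t_\ell$ is within a factor 2 of $\delta^{1/(4+\alpha)}$. The lemma follows. ∎

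**Proof of Theorem 5.** Part (i) is proved in the Appendix. In view of (i) and Lemma 6, it remains to show that every boosting method has excess error at least of order $\sqrt{V/n}$ on some problem in $\mathcal M(V,\alpha)$.

Let $N=3$ and $s=\frac12\sqrt{V/n}$. Let $\xi=-1$ with probability $s$, and $\xi=1$ otherwise. Given $\xi$, let $G$ be uniform on the three sign vectors with sum $\xi$. Take $f^*=(G_1+G_2+G_3)/3$, so that (7) holds. Then $\mathbb E[Y\mid G]=h\xi$, where $h=\tanh(1/6)<1/6$.

Let $S$ be constant. We have $L^*(S)-L^*=hs$ and

$$0\le\operatorname{Cov}(Y,G_j)=h\operatorname{Var}(\xi)/3\le4hs/3,\qquad\operatorname{Var}G_j\ge8/9,\qquad\operatorname{Var}Y\ge1-h^2.$$

For two binary variables, the chi-square divergence from independence equals the squared correlation. Hence

$$\chi(S)\le\frac{2h^2s^2}{1-h^2}\le\frac{V}{70n}.$$

Apply Lemma 4 with $M=\lfloor2^V/3\rfloor\ge2^V/4$. Then $q\le6e^{V/140}2^{-V/4}$, which is at most $1/2$ for large $n$ because $V\ge2\log_2n$. The excess error is therefore at least $(h/4)\sqrt{V/n}$. ∎

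## Appendix

### A. Proof of Lemma 1

Since $\Delta\le1$, we may assume $n\ge K^3$. Split the sample into $K^2$ batches of size $m=\lfloor n/K^2\rfloor$, and start from $\tau_1=0$. In round $k$, put $A_t=\{\tau_k=t\}$ and

$$e_t(g)=\int\Big(\frac{1+y}2-t\Big)\,g(x)\,\mathbb I_{A_t}(x)\,dP(x,y).$$

For each grid point $t$, let $g_{k,t}\in\mathcal C_\pm$ maximize the empirical version $\widehat e_t$ of $e_t$ on batch $k$. On $A_t$, define $\tau_{k+1}$ to be $t+g_{k,t}/K$, truncated to $[0,1]$. It again takes values in the grid. The output $\widehat\tau$ is chosen uniformly from $\tau_1,\dots,\tau_{K^2}$. The number of calls is $2(K+1)K^2\le4K^3$.

Let $a_k=\sum_te_t(g_{k,t})$. Truncation does not increase the distance to $\eta$, so

$$\int(\eta-\tau_{k+1})^2dP\le\int(\eta-\tau_k)^2dP-\frac{2a_k}K+\frac1{K^2}.$$

Summing over the rounds gives $K^{-2}\sum_ka_k\le1/K$.

Batch $k$ is independent of $\tau_k$. Condition on $\tau_k$, and apply symmetrization, contraction and (1) to the points that fall in $A_t$. With Jensen's inequality, this gives $\mathbb E\sup_g|\widehat e_t(g)-e_t(g)|\le C\sqrt{VP(A_t)/m}$. Since $\sum_t\sqrt{P(A_t)}\le\sqrt{K+1}$, we get

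$$\mathbb E\Delta(\tau_k)\le\mathbb Ea_k+2C\sqrt{(K+1)V/m}.$$

Averaging over $k$ and using $m\ge n/(2K^2)$ proves the lemma. ∎

### B. Proof of Lemma 5

Write $W=N-2Q$, where $Q$ is binomial with parameters $N$ and $p$. Put $k=(N+1)/2$ and $F(i)=\mathbb P\{Q\ge i\}$, so that $\beta_N(p)=F(k)$. The sequence $F$ is log-concave on the integers, being the tail of a log-concave sequence. With $r=F(k+1)/F(k)<1$, it follows that $F(k+i)\le F(k)r^i$ for $i\ge0$, and for all integers $i$ if $r>0$. For an integer $m\ge0$, taken to be $0$ if $r=0$, we therefore have

$$\mathbb E\Big(1-\frac W{2m+1}\Big)_+=\frac2{2m+1}\sum_{i\ge-m}F(k+i)\le F(k)\,\kappa_m(r),\qquad\kappa_m(r)=\frac2{(2m+1)r^m(1-r)}.\tag{9}$$

Let $s_{-1}=0$ and $s_m=(2m+1)/(2m+3)$, and choose $m$ with $s_{m-1}\le r\le s_m$. The function $\kappa_m$ is convex, so it suffices to bound it at these endpoints. We have $\kappa_0(0)=2$ and, with $x=1/(2m+2)\le1/2$,

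$$\kappa_m(s_m)=\kappa_{m+1}(s_m)=s_m^{-(m+1)}=\exp\Big(\frac{\operatorname{artanh}x}{x}\Big)\le3,$$

because $\operatorname{artanh}(x)/x$ is increasing. This proves the first statement.

Now let $p=1/4$. As $N\to\infty$, the ratio $\mathbb P\{Q=k+i\}/\mathbb P\{Q=k\}$ tends to $3^{-i}$ for each integer $i$, and it is at most $3^{-i}$ for $i\ge0$. By dominated convergence and the identity in (9), the function

$$\Phi(\lambda)=\mathbb E(1-\lambda W)_+/F(k)$$

tends to $3$ at both $\lambda=1/3$ and $\lambda=1$. Since $W$ is odd, $\Phi$ is affine on $[1/3,1]$ and nondecreasing on $[1,\infty)$. By convexity, $\Phi$ lies above the extension of that affine piece on $[0,1]$. Its minimum over $\lambda\ge0$ therefore tends to $3$. ∎

### C. Proof of Theorem 5(i)

*Upper bound.* We use Maurey's sampling argument. Write $f^*/\lambda$ as a convex combination of members of $\mathcal C_\pm$, and draw $k$ of them independently according to the weights. By Hoeffding's inequality, their majority vote has expected excess error at most

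$$\mathbb E\big[|f^*(X)|\,e^{-kf^*(X)^2/(2\lambda^2)}\big]\le Ck^{-(1+\alpha)/2}.$$

The inequality follows from (7) by splitting the range of $\sqrt k\,|f^*|$ into unit intervals. The class of majority votes of $k$ members of $\mathcal C_\pm$ has VC dimension $d\le CkV\ln(2k)$.

Condition (7) implies that $P\{g\ne g^*\}\le C(L(g)-L^*)^{\alpha/(1+\alpha)}$ for every classifier $g$, where $g^*$ is the Bayes classifier [27]. Under this inequality, empirical risk minimization over a class $\mathcal G$ of VC dimension $d$ satisfies

$$\mathbb EL(\widehat g)-L^*\le C\Big(\inf_{g\in\mathcal G}L(g)-L^*+\Big(\frac{d\ln n}n\Big)^{(1+\alpha)/(2+\alpha)}\Big)$$

(Massart and Nédélec [25], Theorem 2 and its application to VC classes). Take $k=\lceil(n/V)^{2/(4+\alpha)}\rceil$.

*Lower bound.* We use Hadamard matrices, as Alon et al. [1] do for a related purpose. Let $b=\lfloor V/\log_2n\rfloor\ge1$, let $t$ be the largest power of $1/2$ with $t^{4+\alpha}\le b/n$, and put $m=t^{-2}$. Then $m\le4\sqrt n$, so $2m\le n$ for large $n$.

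Let $\mathcal X$ consist of a point $x_0$ and $b$ groups of $m$ points. Let $\mathcal C$ contain all classifiers that equal $1$ at $x_0$ and, on each group, equal a row of a fixed $m\times m$ Hadamard matrix or its negative. Then $|\mathcal C|=(2m)^b\le2^V$.

A vector in $\{-t,t\}^m$ has coefficients of $\ell_2$-norm $t$ in the basis of rows, and hence of $\ell_1$-norm at most $t\sqrt m=1$. It follows that every function $f^*$ equal to $1$ at $x_0$ and to $\pm t$ at each other point belongs to $\mathcal F\subset\lambda\mathcal F$. Give each of the $bm$ other points probability $t^\alpha/(bm)$, and give $x_0$ the rest. Then (7) holds for all $2^{bm}$ choices of signs.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of

$$\frac{nt^\alpha}{bm}\,t\tanh(t/2)\le\frac{nt^{4+\alpha}}{2b}\le\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. If the signs are chosen uniformly, every rule therefore gets each of them wrong with probability at least $1/4$. Its average excess error is at least $\frac14t^\alpha\tanh(t/2)$, which is of order $(V/(n\ln n))^{(1+\alpha)/(4+\alpha)}$. ∎
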